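# ρ-POMDPs with Difference-of-Convex Rewards have a Sharp Regularity Threshold at γ|𝒜| = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based solvers for Partially Observable Markov Decision Processes (POMDPs) exploit the convexity of the optimal value function $V^*$. For ρ-POMDPs with non-convex belief-dependent rewards, Fehr et al. [2018] use Lipschitz continuity instead, and bound $V^*$ with cones. This paper determines how much more regularity is available when the reward is a difference of convex Lipschitz functions (DC), as are smooth and continuous piecewise-linear rewards. Consider finite models with $m\ge2$ actions and discount factor $\gamma\in(0,1)$. If $\gamma m<1$, then $V^*$ is DC. If $\gamma m\ge1$, this fails in a three-state problem whose value is a Takagi-type function. Then, for $d+1$ states, we show that the number of convex (or concave) pieces needed to bound $V^*$ within $\epsilon$ has worst-case exponent exactly $d/s$ in $1/\epsilon$, where $s=\min\{2,\,1+\log(1/\gamma)/\log m\}$. This improves on the exponent $d$ that Lipschitz continuity provides. For $\gamma m\geq 1$, the lower bound uses piecewise-linear rewards. With twice as many states, it also applies to the uniformly improvable bounds that heuristic search computes for a single initial belief.

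## 1 Introduction

Error-bounded POMDP solvers maintain bounds on the optimal value function $V^*$ over the belief simplex $\Delta$. Their cost depends on how far the information computed at one belief generalizes. In POMDPs [Smallwood and Sondik, 1973], and in ρ-POMDPs with a convex belief-dependent reward [Araya-López et al., 2010], generalization comes from convexity. If $\Delta$ has dimension $d$ and the reward is convex and Lipschitz-continuous (LC), then $O(\epsilon^{-d/2})$ hyperplanes approximate $V^*$ within $\epsilon$.

Privacy and threshold criteria lead to non-convex rewards. Fehr et al. [2018] show that finite-horizon value functions are then still LC, provided the reward is. They derive lc-HSVI, a version of Heuristic Search Value Iteration (HSVI) whose bounds are envelopes of cones. Lipschitz continuity, however, only guarantees an approximation with $O(\epsilon^{-d})$ cones. Their benchmark rewards have much more structure, being piecewise linear with a few pieces. One may thus hope that $V^*$ inherits some second-order regularity, and that a better approximator would restore the exponent $d/2$.

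This paper settles the question for rewards that are differences of convex LC functions (DC). For $m\ge2$ actions and $0<\gamma<1$, the answer is governed by

$$s\doteq\min\Big\{2,\ 1+\frac{\log(1/\gamma)}{\log m}\Big\}. \tag{1}$$

We show that:

1. $V^*$ is DC in every such problem if and only if $\gamma m<1$ (Theorem 1).
2. A difference of two piecewise-linear convex (PWLC) functions approximates $V^*$ with $O(\epsilon^{-d/s})$ vectors, up to a logarithmic factor when $\gamma m=1$ (Theorem 2).
3. No bounds built as envelopes of convex or concave pieces achieve a smaller worst-case exponent (Theorem 3).
4. For $\gamma m\ge1$, the same exponent governs HSVI's certificates for one initial belief, when the beliefs stay in faces of dimension $d$ (Theorem 4).

All rates are for a fixed model as $\epsilon\to0$. So the exponent $d$ can always be lowered, but only slightly for usual discount factors. With $m=4$ and $\gamma=0.95$, as in the `grid-info` benchmark of Fehr et al., the best worst-case exponent is about $d/1.037$.

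Section 2 reviews related work and Sec. 3 gives definitions. Sec. 4 establishes the threshold, and Sec. 5 the approximation bounds. Complete proofs are in Appendix A.

## 2 Related Work

The closest work is that of Fehr et al. [2018], whose Lipschitz estimate for homogeneous extensions is reused in Lemma 1. Their constant diverges with the horizon when $\gamma\ge\frac12$. Kaijser [2011, Cor. 3.6] showed that any number of steps of an uncontrolled filter multiplies Lipschitz constants by at most 3. Applied policy by policy, his argument removes the divergence, and we claim no novelty for this. Our subject is what holds beyond Lipschitz continuity.

The exponent $d/2$ for convex functions goes back to Dudley [1974] and Bronshtein and Ivanov [1975]. It reappears for semiconvex value functions [Gaubert et al., 2011] and for cutting-plane models in DC optimization [Pirani, 2026]. Maxima of finitely many DC functions are DC [Hartman, 1959], and our upper bound starts from a quantitative form of this fact. Kutay et al. [2026] prove lower bounds for a different resource, the memory of POMDP controllers.

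Fractal value functions are known in fully observable problems. Harder and Peitz [2024], building on Yamaguti and Hata [1983], give sharp moduli of continuity for a fixed policy under expanding dynamics. Dong et al. [2020] obtain a fractal optimal value function from the doubling map. Our first example also shifts digits, and leads to a variant of Takagi's function [Allaart and Kawamura, 2011]. Its belief updates, however, are non-expansive, and each action sequence has a concave value. The roughness comes only from the maximization, which is why the number of actions appears in (1).

To our knowledge, neither the threshold nor the exponent $d/s$ was previously known.

## 3 Background

**Notations:** $\|\cdot\|$ is the $L1$-norm, to which Lipschitz constants and balls refer, and $\hat w=w/\|w\|$. A function $f$ on $\Delta$ is extended to non-negative vectors by $\tilde f(w)\doteq\|w\|f(\hat w)$ and $\tilde f(0)\doteq0$.

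### 3.1 ρ-POMDPs

A ρ-POMDP has $n$ states, a set $\mathcal A$ of $m\ge2$ actions, finitely many observations, a reward $\rho(b,a)$, and a discount factor $\gamma\in(0,1)$. Entry $(j,i)$ of the matrix $P_{a,z}$ is the probability of moving from state $i$ to state $j$ and observing $z$ under action $a$. The function $V^*$ is the bounded fixed point of Bellman's operator

$$\mathcal HV(b)=\max_a\Big[\rho(b,a)+\gamma\sum_z\tilde V(P_{a,z}b)\Big].$$

Let $H_t$ be the set of all action-observation histories of length $t$, and let $P_h$ be the product of the matrices along $h$. A policy $\pi$ maps histories to actions, and $H_t^\pi\subseteq H_t$ denotes the histories whose actions agree with $\pi$. Then $V^*=\sup_\pi V^\pi$, where

$$V^\pi(b)=\sum_{t\ge0}\gamma^t\sum_{h\in H_t^\pi}\tilde\rho(P_hb,\pi(h)). \tag{2}$$

### 3.2 Differences of Convex Functions

A function is *$M$-DC* if it equals $g^+-g^-$ with $g^+$ and $g^-$ convex and $M$-LC on $\Delta$. It is *DC* if this holds for some $M$. A reward is DC if each $\rho(\cdot,a)$ is.

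This class contains the continuous piecewise-linear functions and the $C^2$ functions, and it is closed under finite maxima. It therefore contains both the `grid-info` rewards and the sigmoid threshold reward of Fehr et al.

### 3.3 Envelope Approximators

An *upper approximator of size $N$* is a minimum $U$ of $N$ convex functions, which may take the value $+\infty$. A *lower approximator of size $N$* is a maximum $L$ of $N$ concave functions, which may take the value $-\infty$. These definitions cover:

- cones, for any norm and any local or vector constants;
- sets of α-vectors and sawtooth bounds;
- functions that are linear on each of $N$ convex cells.

For $D\subseteq\Delta$, let $N_D(\epsilon)$ be the least $N$ for which two approximators of size $N$ satisfy $L\le V^*\le U\le L+\epsilon$ on $D$.

## 4 Regularity of $V^*$

This section first bounds the DC constant needed to approximate $V^*$, and then shows by an example that the bound is tight. Define

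$$\epsilon_T\doteq(\gamma/m)^T,\qquad \Gamma_T\doteq\sum_{t=0}^T(\gamma m)^t.$$

**Proposition 1 ($V^*$ is approximately DC).** *For any ρ-POMDP with DC reward, there is a constant $C$ such that, for all $T\ge0$, $V^*$ is uniformly within $C\epsilon_T$ of a $C\Gamma_T$-DC function. The constant does not depend on the matrices $P_{a,z}$ or on the number of observations. If $\gamma m<1$, then $V^*$ is itself DC.*

**Proof** (sketch). A single convex function cancels the concave parts of the first $T$ rewards of all policies at once. Later rewards contribute an $O(\gamma^T)$-LC term, which is regularized separately. See Appendix A.1. $\square$

**The `balance` problem** There are three states $+$, $-$ and $0$, one observation, and actions $a\in\{0,\dots,m-1\}$. States $+$ and $-$ are absorbing. From state $0$, action $a$ leads to $+$, $-$ and $0$ with respective probabilities $\frac{m-1-a}m$, $\frac am$ and $\frac1m$. The agent is rewarded for not knowing the sign:

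$$\rho(b)=-\max\{|b_+-b_-|,\ c_mb_0\},\qquad c_m=\begin{cases}0&\text{if $m$ is odd,}\\ \frac1{m+1}&\text{if $m$ is even.}\end{cases}$$

The term $c_mb_0$ prevents a cancellation at $(m,\gamma)=(2,\frac12)$, where the series below would otherwise sum to a parabola.

**Proposition 2 (A Takagi-type value function).** *Let $\psi(\xi)\doteq\min\{\operatorname{dist}(\xi,\mathbb Z),\frac{1-c_m}2\}$. In `balance`, for $\xi\in[0,1]$ and $(b_+,b_-,b_0)=(\frac\xi2,\frac{1-\xi}2,\frac12)$,*

$$V^*(b)=\sum_{t\ge0}\Big(\frac\gamma m\Big)^t\Big(\psi(m^t\xi)-\frac12\Big). \tag{3}$$

*For all $T\geq0$, any $M$-DC function within $\epsilon_T/24$ of $V^*$ has $M\ge\Gamma_T/4$.*

**Proof** (sketch). An optimal policy plays the base-$m$ digits of $\xi$. Term $t$ of (3) has on the order of $m^t$ concave kinks, each changing the slope by about $\gamma^t$. See Appendix A.2. $\square$

**Theorem 1 (Threshold).** *Fix $m\ge2$ and $\gamma\in(0,1)$. All ρ-POMDPs with $m$ actions, discount factor $\gamma$ and DC reward have a DC optimal value function if and only if $\gamma m<1$.*

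**Proof.** Sufficiency is in Proposition 1. If $\gamma m\ge1$, then $\Gamma_T\to\infty$, so by Proposition 2 the value function of `balance` is not $M$-DC for any $M$. $\square$

**Asymptotic Behavior** Let $M(\epsilon)$ be the infimum of the $M$ such that $V^*$ is within $\epsilon$ of an $M$-DC function. When $\gamma m\ge1$, we have $\epsilon_T=m^{-sT}$ and $(\gamma m)^T=m^{(2-s)T}$. The two propositions thus give the following.

**Corollary 1.** *For a DC reward, $M(\epsilon)$ is $O(1)$ if $\gamma m<1$, $O(\log\frac1\epsilon)$ if $\gamma m=1$, and $O(\epsilon^{1-2/s})$ if $\gamma m>1$. The `balance` problem attains each of these orders.*

## 5 Approximating $V^*$

This section derives an approximator from Proposition 1, shows that its exponent is optimal, and extends the result to heuristic search.

### 5.1 Bounding $V^*$ with Two Sets of α-Vectors

A difference of two PWLC functions can be written in two ways:

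$$\max_i\alpha_ib-\max_j\beta_jb=\min_j\big(\max_i\alpha_ib-\beta_jb\big)=\max_i\big(\alpha_ib-\max_j\beta_jb\big). \tag{4}$$

With $N$ vectors in each set, it is both an upper and a lower approximator of size $N$.

**Theorem 2 (Upper bound).** *Consider a ρ-POMDP with DC reward, and let $D$ be a union of faces of $\Delta$ of dimension at most $d$, such as $\Delta$ itself with $d=n-1$. As $\epsilon\to0$,*

$$N_D(\epsilon)=\begin{cases}O(\epsilon^{-d/s})&\text{if }\gamma m\ne1,\\ O\big((\frac1\epsilon\log\frac1\epsilon)^{d/2}\big)&\text{if }\gamma m=1.\end{cases}$$

*On each face, the bounds can be taken of the form (4), with this many vectors.*

For comparison, take cones that share a fixed scalar constant larger than the Lipschitz constant of $V^*$. A valid cone then departs from $V^*$ at least linearly in the distance to its apex, so $\Omega(\epsilon^{-d})$ of them are needed. Since $s>1$, Theorem 2 always saves a power of $\epsilon$.

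### 5.2 A Matching Lower Bound

The `balance` problem spends one dimension on recording the current scale. A tight lower bound requires a problem that is rough in all $d$ dimensions.

**The `target` problem** Fix $d\ge1$ and a prime $q>\log_2m$, and set

$$\theta=m^{-1/q},\qquad\tau=\frac{1-\theta}2,\qquad\nu=\frac{(1-\theta)^2}{4dm}.$$

The states are $0,\dots,d$, the actions are $0,\dots,m-1$, and the observations are $1,\dots,d$ and $\bot$. For $z,i\in\{1,\dots,d\}$,

$$(P_{a,z}w)_0=\frac\theta d\,w_0,\qquad(P_{a,z}w)_i=\frac\theta d\,(\theta w_z+\nu a w_0).$$

These transitions have total probability $\theta(1+d\nu a)\le\theta(2-\theta)\le1$ from state $0$, and $\theta^2$ from any other state. With the remaining probability, $\bot$ is observed and the next state is uniform on $\{1,\dots,d\}$. The reward is piecewise linear:

$$\rho(b,a)=\max\{0,\ \tau b_0-|b_1-b_0|\}-a\,(b_d-b_1).$$

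**Proposition 3 (Many local extrema).** *In `target`, there is $c>0$ such that the following holds for all large $t$, with $r_t\doteq c(\theta/m)^t$ and $e_t\doteq c(\gamma\theta^2/m)^t$.*

*There are at least $m^{dt}/3$ disjoint closed balls of radius $r_t$ in $\Delta$ such that every convex $u\ge V^*$ satisfies $u>V^*+e_t$ throughout all of them but at most one. Likewise, there is a second such family for concave functions $l\le V^*$ and the inequality $l<V^*-e_t$.*

**Proof** (sketch). The first observation selects one of the odds $b_z/b_0$. These odds then shrink by a factor $\theta$ per step, and pass through the rewarded window exactly once. Over $t$ steps, the agent can choose among $m^t$ landing points, which are well separated because of the algebraic choice of $\theta$. The value is thus a sum of $d$ sawtooth functions, each with $m^t$ teeth. See Appendix A.4. $\square$

**Theorem 3 (Lower bound).** *For all $d\ge1$, $m\ge2$, $\gamma\in(0,1)$ and $\eta>0$, there is a ρ-POMDP with $d+1$ states, $m$ actions, discount factor $\gamma$ and DC reward such that $N_\Delta(\epsilon)\ge\epsilon^{-d/s+\eta}$ for all small $\epsilon$. If $\gamma m\ge1$, the reward is piecewise linear, and the bound holds for $L$ and for $U$ separately.*

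**Proof.** Suppose $\gamma m\ge1$ and use `target`, so that $e_t=c\,m^{-(s+2/q)t}$. Take the largest $t$ with $e_t\ge\epsilon$. If $V^*\le U\le V^*+\epsilon$, each ball of Proposition 3 requires its own piece of $U$. Hence $U$ has size at least $m^{dt}/3=\Omega(\epsilon^{-d/(s+2/q)})$. The same holds for $L$. It remains to take $q$ large.

Suppose $\gamma m<1$, so that $s=2$. Take a static state, one observation, and $\rho(b)=-\|b\|_2^2$, which gives $V^*=\rho/(1-\gamma)$. Let a convex $u\ge V^*$ be within $\epsilon$ of $V^*$ at $b$ and $b'$. Evaluating at their midpoint gives $\|b-b'\|_2^2\le4\epsilon$. Covering $\Delta$ thus takes $\Omega(\epsilon^{-d/2})$ pieces. $\square$

**Corollary 2 (Exact exponent).** *Over ρ-POMDPs with $d+1\geq2$ states, $m\geq2$ actions, discount factor $\gamma\in(0,1)$ and DC reward,*

$$\sup\ \limsup_{\epsilon\to0}\frac{\log N_\Delta(\epsilon)}{\log(1/\epsilon)}=\frac ds=d\cdot\max\Big\{\frac12,\ \frac{\log m}{\log(m/\gamma)}\Big\}.$$

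### 5.3 Heuristic Search

HSVI only closes the gap at the initial belief $b_{\rm in}$, so Theorem 3 does not apply to it directly. Its guarantee rests on uniformly improvable bounds [Smith, 2007].

Let $D$ be a union of faces that contains $b_{\rm in}$ and is closed under belief updates. An *$\epsilon$-certificate on $D$* is a pair of approximators, bounded on $D$, such that

$$L\le\mathcal HL\ \text{ and }\ U\ge\mathcal HU\ \text{ on }D,\qquad U(b_{\rm in})-L(b_{\rm in})\le\epsilon.$$

A certificate on $\Delta$ is also a certificate on $D$.

**Theorem 4 (Size of certificates).**

*(i) If the reward is DC and the faces of $D$ have dimension at most $d$, there are $\epsilon$-certificates whose size obeys the bounds of Theorem 2.*

*(ii) Let $d\ge1$, $\gamma m\ge1$ and $\eta>0$. There is a ρ-POMDP with $2(d+1)$ states, $m$ actions, discount factor $\gamma$ and piecewise-linear reward, with $D$ a union of two $d$-dimensional faces, such that for all small $\epsilon$, both approximators in any $\epsilon$-certificate on $D$ have size at least $\epsilon^{-d/s+\eta}$. Its number of observations depends on $\eta$ but not on $\epsilon$.*

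**Proof** (sketch). For (i), shift the bounds of Theorem 2 by constants. For (ii), precede `target` with an uncontrolled phase that spreads the belief almost evenly at every scale. See Appendix A.5. $\square$

Consider a solver that starts from constant bounds, keeps them uniformly improvable, and adds at most $m$ cones per update, as lc-HSVI is designed to do. On this problem it needs $\Omega(\epsilon^{-d/s+\eta})$ updates, whatever its Lipschitz constants, norm, exploration heuristic and pruning rule.

## 6 Discussion

For DC rewards, the maximization over actions can destroy second-order regularity exactly when $\gamma m\ge1$. As $\gamma$ grows from $1/m$ to $1$, the optimal approximation exponent moves from the convex value $d/2$ to the Lipschitz value $d$.

Fehr et al. suggest looking for tighter constants and for a more suitable norm. Both may help in practice, but neither can bring the worst-case exponent below $d/s$. They also propose an extension to zero-sum games, where the loss of regularity persists. The reward of `balance` is a minimum of three linear functions, so (3) is also the value of a game in which an opponent sees the past actions and picks one of the three at each step.

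The results have several limits. Theorem 2 concerns the size of the bounds, and we do not give an algorithm whose running time has the same exponent. The lower bounds use constructed models (with irrational algebraic probabilities in `target`), and do not show that any given benchmark is hard. For $\gamma m<1$, tightness is shown with a quadratic reward rather than a piecewise-linear one. Finally, the lower bounds apply to envelopes only. The series (3) reaches accuracy $\epsilon$ after $O(\log\frac1\epsilon)$ terms, so compositional approximators may do much better.

# A Proofs

## A.1 Proof of Proposition 1 ($V^*$ is approximately DC)

The first lemma collects known estimates [Kaijser, 2011; Fehr et al., 2018].

**Lemma 1.**

*(i) If $f$ is convex, so is $\tilde f$.*

*(ii) If $f$ is $\lambda$-LC and $|f|\le\lambda$, then $\tilde f$ is $3\lambda$-LC.*

*(iii) For any $v\in\mathbb R^n$ and any policy $\pi$, $\sum_{h\in H^\pi_t}\|P_hv\|\le\|v\|$ and $\sum_{h\in H_t}\|P_hv\|\le m^t\|v\|$.*

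**Proof.** (i) The normalization of $w+w'$ is the average of $\hat w$ and $\hat w'$ with weights proportional to $\|w\|$ and $\|w'\|$. So $\tilde f$ is subadditive. It is also positively homogeneous, hence convex.

(ii) The case of a zero vector follows from $|f|\le\lambda$. Otherwise,
$$\|w\|\,\|\hat w-\hat w'\|\le\|w-w'\|+\big|\|w'\|-\|w\|\big|\le2\|w-w'\|,$$
and therefore
$$|\tilde f(w)-\tilde f(w')|\le\lambda\|w\|\,\|\hat w-\hat w'\|+\lambda\big|\|w\|-\|w'\|\big|\le3\lambda\|w-w'\|.$$

(iii) The matrices are non-negative and $\sum_zP_{a,z}$ is column-stochastic, so $\sum_z\|P_{a,z}v\|\le\|v\|$ for each $a$. Both bounds follow by induction on $t$. $\square$

**Proof of Proposition 1.** Write $\rho(\cdot,a)=\rho_a^+-\rho_a^-$, where the $\rho_a^\pm$ are convex, $\lambda$-LC, and bounded by $\lambda$ in absolute value. Split (2) as $V^\pi=A^\pi+R^\pi$, where $A^\pi$ contains the terms with $t<T$.

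*First $T$ steps.* Define, independently of $\pi$,
$$W(b)\doteq\sum_{t<T}\gamma^t\sum_{h\in H_t}\sum_a\tilde\rho_a^-(P_hb).$$
Then $A^\pi+W$ is the same sum, with $\rho_a^+$ replacing $\rho_a^-$ whenever $h\in H_t^\pi$ and $a=\pi(h)$. By Lemma 1, both $W$ and $A^\pi+W$ are convex and $3\lambda m\Gamma_T$-LC.

If $\gamma m<1$, these series converge uniformly for $T=\infty$. In that case $V^*=\sup_\pi(V^\pi+W)-W$ is DC.

*Remaining steps.* By Lemma 1, $R^\pi$ is $\ell\gamma^T$-LC, with $\ell=3\lambda/(1-\gamma)$. We regularize it by sup-convolution [Lasry and Lions, 1986]. Put $\mu=(\gamma m)^T$ and
$$Q^\pi(b)\doteq\max_{b'\in\Delta}\big[R^\pi(b')+\mu(2\,b\cdot b'-\|b'\|_2^2)\big].$$
As a maximum of affine functions, $Q^\pi$ is convex and $2\mu$-LC. Moreover,
$$Q^\pi(b)-\mu\|b\|_2^2=\max_{b'}\big[R^\pi(b')-\mu\|b-b'\|_2^2\big].$$
This is at least $R^\pi(b)$, and exceeds it by at most
$$\max_{r\ge0}\big(\ell\gamma^T\sqrt n\,r-\mu r^2\big)=\frac{n\ell^2}4\,\epsilon_T.$$

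*Conclusion.* Let $g^+=\sup_\pi(A^\pi+W+Q^\pi)$ and $g^-=W+\mu\|\cdot\|_2^2$. Both are convex and $(3\lambda m+2)\Gamma_T$-LC, and
$$V^*\le g^+-g^-\le V^*+n\ell^2\epsilon_T/4.\qquad\square$$

## A.2 Proof of Proposition 2 (a Takagi-type value function)

**Proof.** Let $p=(1-c_m)/2$. Then $p\in[\frac13,\frac12]$ and $(m+1)p$ is an integer.

*The value.* To a belief with $b_0>0$, associate $\xi=(b_+-b_-+b_0)/(2b_0)$. On the segment in the statement, this agrees with the parameter $\xi$. Action $a$ maps $(b_0,\xi)$ to $(b_0/m,\ m\xi-a)$. The reward satisfies
$$\rho(b)=2b_0\big(\min\{\xi,1-\xi,p\}-\tfrac12\big)\le2b_0\big(\psi(\xi)-\tfrac12\big),$$
with equality when $\xi\in[0,1]$.

Start on the segment. After any $t$ actions, $2b_0=m^{-t}$ and $\xi_t\equiv m^t\xi\pmod1$. Since $\psi$ is 1-periodic, (3) is an upper bound on the value. It is attained, because the agent can always choose $a$ so that $m\xi_t-a\in[0,1]$.

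*A test functional.* Let $F(\xi)$ denote (3), and let
$$E_t\doteq\{\xi\in[0,1]:m^t\xi\equiv(-1)^tp\pmod 1\}.$$
Then $|E_t|=m^t$, and $\psi(m^t\cdot)$ takes its maximum value $p$ on $E_t$. Also $E_t\subseteq E_{t+1}$, since $mp\equiv-p\pmod 1$. With $\sigma=m^{-T}/3$, define
$$\Lambda(f)\doteq\sum_{\xi\in E_T}\big[2f(\xi)-f(\xi-\sigma)-f(\xi+\sigma)\big].$$
The intervals $[\xi-\sigma,\xi+\sigma]$ lie in distinct cells $[jm^{-T},(j+1)m^{-T}]$.

For $f=\psi(m^t\cdot)$, every bracket is non-negative. Indeed, $f$ is concave on each cell if $t\le T$, and is maximal on $E_T$ if $t>T$.

If $t\le T$ and $\xi\in E_t$, the bracket is at least $m^t\sigma$. This is because moving $m^t\xi$ by $m^t\sigma\le p$ towards a nearest integer lowers $\psi$ by that amount. Therefore
$$\Lambda(F)\ge\sum_{t=0}^T(\gamma/m)^t\cdot m^t\cdot m^t\sigma=\sigma\Gamma_T.$$

*Comparison.* The parametrization by $\xi$ is an $L1$-isometry. So an $M$-DC function restricts to $f=g^+-g^-$ with $g^\pm$ convex and $M$-LC on $[0,1]$. Convexity gives $\Lambda(g^+)\le0$. The successive chord slopes of $g^-$ are non-decreasing and lie in $[-M,M]$, so $-\Lambda(g^-)\le2M\sigma$.

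If $|F-f|\le\epsilon_T/24$, then
$$\Lambda(F-f)\le4m^T\epsilon_T/24=\sigma(\gamma m)^T/2\le\sigma\Gamma_T/2.$$
Hence $\sigma\Gamma_T\le2M\sigma+\sigma\Gamma_T/2$, that is, $M\ge\Gamma_T/4$. $\square$

## A.3 Proof of Theorem 2 (upper bound)

We recall the classical bound of Dudley [1974] and Bronshtein and Ivanov [1975].

**Lemma 2.** *On a fixed compact convex set of dimension $d$, a convex $M$-LC function $g$ is within $\epsilon$ of a maximum of $O((1+M/\epsilon)^{d/2})$ affine functions.*

**Proof.** Work in Euclidean $\mathbb R^d$. Rescaling $g$ and $\epsilon$, assume that $g$ is 1-Lipschitz. Each $x$ then has a subgradient $v_x$ of norm at most 1.

The points $x+v_x$ lie in a fixed bounded set. Split it into $O((1+1/\epsilon)^{d/2})$ cells of diameter at most $\sqrt\epsilon$. For each occupied cell, keep the supporting affine function at one corresponding point $x$. If $x'+v_{x'}$ lies in the same cell, then
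$$0\le g(x')-g(x)-v_x\cdot(x'-x)\le(v_{x'}-v_x)\cdot(x'-x)\le\tfrac14\|(x'+v_{x'})-(x+v_x)\|_2^2\le\epsilon.\quad\square$$

**Proof of Theorem 2.** Take the least $T$ with $C\epsilon_T\le\epsilon/6$ in Proposition 1. On each face of $D$, approximate $g^+$ and $g^-$ within $\epsilon/6$ by Lemma 2. This yields a function $f$ of the form (4), with $O((\Gamma_T/\epsilon)^{d/2})$ vectors and $|f-V^*|\le\epsilon/2$.

Use $f\pm\epsilon/2$ as bounds on that face, extend them by $\pm\infty$ outside it, and take envelopes over the faces. It remains to bound $\Gamma_T/\epsilon$:

- if $\gamma m<1$, it is $O(1/\epsilon)$;
- if $\gamma m=1$, it is $O(\frac1\epsilon\log\frac1\epsilon)$;
- if $\gamma m>1$, it is $O(m^{2T})=O(\epsilon^{-2/s})$. $\square$

## A.4 Proof of Proposition 3 (many local extrema)

Constants below may depend on $d,m,q,\gamma$, but not on $t$. Let
$$S_t\doteq\Big\{1-\nu\sum_{j<t}a_j\theta^j\ :\ a_j\in\{0,\dots,m-1\}\Big\},\qquad I\doteq[1-\tau,\ 1+\tau/2].$$
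Since $\nu(m-1)/(1-\theta)\le\tau/2$, we have $S_t\subseteq[1-\tau/2,1]$. The first lemma adapts the separation argument of Garsia [1962].

**Lemma 3.** *The set $S_t$ has $m^t$ points, at mutual distance at least $\delta\doteq c_0m^{-t}$, for a constant $c_0\in(0,\tau/2]$.*

**Proof.** Let $\omega=1/\theta\in(1,2)$. Since $q$ is prime and $1<m<2^q$, the integer $m$ is not a $q$-th power, so $Y^q-m$ is irreducible over $\mathbb Q$. It is thus the minimal polynomial of $\omega$.

Two distinct digit strings give points that differ by $\nu\omega^{1-t}f(\omega)$. Here $f$ is a non-zero integer polynomial of degree less than $t$, with coefficients in $(-m,m)$.

If $f(\omega)=0$, then $Y^q-m$ divides $f$ in $\mathbb Z[Y]$. The lowest non-zero coefficient of $f$ would then be a multiple of $m$, which is impossible. So $f(\omega)$ is a non-zero algebraic integer, and its norm $\prod_{j<q}f(e^{2\pi ij/q}\omega)$ is a non-zero integer.

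Each factor has modulus at most $B\omega^t$, where $B=m/(\omega-1)\geq1$. Hence $|f(\omega)|\ge(B\omega^t)^{1-q}$. The two points are therefore at distance at least $\nu B^{1-q}\omega^{-qt}=\nu B^{1-q}m^{-t}$. $\square$

**Lemma 4.** *For $y\geq0$, let $v(y)\doteq\tilde V^*(1,y,\dots,y)$. Then $0\le v\le\frac12$ and, for $x\in I$,*
$$v(\theta^{-t}x)=(\gamma\theta)^t\big(\tau-\operatorname{dist}(x,S_t)\big).$$

**Proof.** The belief that follows $\bot$ is preserved by every update and earns reward 0, so its value is 0. Bellman's equation thus reads
$$v(y)=\max\{0,\tau-|y-1|\}+\gamma\theta\max_av(\theta y+\nu a).$$
The trajectories $y_{j+1}=\theta y_j+\nu a_j$ are bounded. Unrolling the equation, $v(y_0)$ is the supremum over action sequences of
$$\sum_{j\geq0}(\gamma\theta)^j\max\{0,\tau-|y_j-1|\}.$$
This lies between $0$ and $\tau/(1-\theta)=\frac12$.

Let $y_0=\theta^{-t}x$. Whatever the actions, $y_j-\theta^{j-t}x\in[0,\tau/2]$. Using $\theta=1-2\tau$, we get:

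- for $j<t$, $y_j\ge(1-\tau)/(1-2\tau)\ge1+\tau$;
- for $j=t$, $|y_t-1|\le\tau$;
- for $j>t$, $y_j\le(1-2\tau)(1+\tau/2)+\tau/2\le1-\tau$.

Only step $t$ is rewarded. As the actions vary, $y_t-1$ ranges over $x-S_t$, which gives the formula. $\square$

**Proof of Proposition 3.**

*The value on a slice.* For $d\ge2$, set
$$X=\{x\in I^d:x_d-x_1\ge\theta^t\},\qquad w(x)=(1,\theta^{-t-1}x),\qquad\kappa=(\gamma\theta)^{t+1}/d.$$
For $x\in X$, the first term of $\tilde\rho(w(x),a)$ vanishes, and the second is below $-1$ unless $a=0$. The continuation value of action $a$ is $\frac{\gamma\theta}d\sum_zv(\theta^{-t}x_z+\nu a)$, which lies in $[0,\frac12]$. So action $0$ is optimal, and Lemma 4 gives
$$\Phi(x)\doteq\tilde V^*(w(x))=\kappa\sum_{i=1}^d\big(\tau-\operatorname{dist}(x_i,S_t)\big)\qquad(x\in X). \tag{5}$$
For $d=1$, Lemma 4 gives (5) directly, with $X=I$, $w(x)=(1,\theta^{-t}x)$ and $\kappa=(\gamma\theta)^t$. In both cases, $X$ is convex and $w$ is affine.

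*Peaks and valleys.* A *peak* is a point of $S_t^d$. A *valley* is a point each of whose coordinates is the midpoint of two consecutive points of $S_t$. Distinct peaks are at least $\delta$ apart, and so are distinct valleys.

For $d\ge2$, keep only those with $x_d-x_1\ge2\theta^t$. Given $x_1$, at most $1+4\theta^t/\delta=o(m^t)$ values of $x_d$ have $|x_d-x_1|<2\theta^t$. By symmetry, half of the other points are kept. For large $t$, there remain at least $m^{dt}/3$ peaks and $m^{dt}/3$ valleys.

Since $\delta\le\min\{\tau/2,\theta^t\}$, the ball of radius $\delta/2$ around a kept point $x^*$ lies in $X$. On that ball, (5) and Lemma 3 give
$$\Phi(x)=\Phi(x^*)\pm\kappa\|x-x^*\|, \tag{6}$$
with $+$ at a valley and $-$ at a peak.

*One valley per convex function.* Let $\phi\ge\Phi$ be convex on $X$. Suppose that $\phi\le\Phi+\kappa\delta/4$ at two points $x$ and $x'$ lying within $\delta/8$ of two distinct valleys. Assume $\Phi(x)\ge\Phi(x')$, and let $x^*$ be the valley near $x$. By convexity and (6), along the segment $[x,x']$,
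$$\phi\le\Phi(x)+\kappa\delta/4\le\Phi(x^*)+3\kappa\delta/8.$$
Since $\|x'-x^*\|\ge7\delta/8$, the segment contains a point at distance exactly $\delta/2$ from $x^*$. At that point $\Phi=\Phi(x^*)+\kappa\delta/2>\phi$, a contradiction.

So $\phi>\Phi+\kappa\delta/4$ throughout the $\delta/8$-balls around all valleys but at most one.

*Back to beliefs.* For some constant $C_1$, $\|w(x)\|\le C_1\theta^{-t}$ on $X$. Given a convex $u\ge V^*$, the function $\phi(x)=\tilde u(w(x))$ is convex by Lemma 1(i), and
$$\phi(x)-\Phi(x)=\|w(x)\|\cdot(u-V^*)(\hat w(x)).$$
Hence $\phi-\Phi>\kappa\delta/4$ implies $u-V^*>\kappa\delta\theta^t/(4C_1)$. This is at least $e_t$ if $c$ is small enough.

The inverse of $x\mapsto\hat w(x)$ is $x_i=\theta^{t+1}b_i/b_0$, with $\theta^t$ in place of $\theta^{t+1}$ if $d=1$. The belief $b^*=\hat w(x^*)$ has $b^*_0\ge\theta^t/C_1$. If $\|b-b^*\|\le r\le b_0^*/2$, then
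$$\|x-x^*\|\le\theta^t\cdot\frac{4r}{(b_0^*)^2}\le4C_1^2\theta^{-t}r.$$
For $c$ small enough, the ball of radius $r_t$ around $b^*$ therefore maps into the ball of radius $\delta/8$ around $x^*$. These belief balls are disjoint and have the required property.

Applying the same argument to $-\Phi$, $-l$ and the peaks gives the second family. $\square$

## A.5 Proof of Theorem 4 (size of certificates)

**Proof of (i).** Take $L\le V^*\le U\le L+\epsilon$ on $D$ from Theorem 2, and let $\sigma=\gamma\epsilon/(1-\gamma)$. On $D$,
$$\mathcal H(U+\sigma)\le\mathcal H(V^*+\epsilon+\sigma)=V^*+\sigma\le U+\sigma.$$
Symmetrically, $\mathcal H(L-\sigma)\ge L-\sigma$. The new gap is at most $\epsilon(1+\gamma)/(1-\gamma)$, so rescaling $\epsilon$ concludes. $\square$

**Proof of (ii).** Put $k=d+1$, fix an integer $K>k$, and let $\mathcal P$ be the set of vectors of $k$ non-negative integers with sum $K-k$. Then $|\mathcal P|\le K^d$.

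*The model.* Add to `target` a copy $i'$ of each state $i$. The reward keeps its formula, which ignores the new coordinates. From $i'$, whatever the action:

- with probability $\frac12$, the agent observes "go" and the state becomes $i$;
- otherwise, the agent observes a uniformly random $p\in\mathcal P$, and the state becomes $j'$ with probability $(k\mathbf 1_{i=j}+p_j)/K$.

Let $D$ be the union of the original face and the copied face, and let $b_{\rm in}$ be any belief in the copied face. On the original face, $V^*$ is unchanged.

*Spreading the belief.* Observation $p$ maps $b$ to $(kb+p)/K$, a contraction of ratio $k/K$. The images of these maps cover the copied face. Indeed, $\sum_i\lfloor Kb_i\rfloor>K-k$ for any $b$, so some $p\in\mathcal P$ satisfies $p\le Kb$, and $b$ is the image of the belief $(Kb-p)/k$.

By induction, for every $b$ in that face and every $j$, some sequence of $j$ observations leads from $b_{\rm in}$ to within $2(k/K)^j$ of $b$.

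Let $\mu$ be the discounted law of the belief just after "go". Each sequence $(p_1,\dots,p_j,\text{go})$ contributes mass $(\gamma/2)^{j+1}|\mathcal P|^{-j}$ to it. Take $j=\lceil\log(2/r)/\log(K/k)\rceil$. Every closed ball of radius $r\le1$ in the original face then has mass at least $c_1r^{d'}$, where $c_1>0$ does not depend on $r$ and
$$d'\doteq\frac{\log(2K^d/\gamma)}{\log(K/k)}.$$

*The gap at $b_{\rm in}$.* Let $(L,U)$ be an $\epsilon$-certificate on $D$. Iterating the monotone contraction $\mathcal H$ gives $L\le V^*\le U$ on $D$.

Let $G$ be either $U-V^*$ or $V^*-L$. Actions have no effect on the copied face, so uniform improvability gives $G(b)\ge\gamma\,\mathbb E[G(b')]$ there, where $b'$ is the next belief. Iterating and using $G\ge0$,
$$\epsilon\ge G(b_{\rm in})\ge\int G\,d\mu.$$

Suppose that the corresponding approximator has size at most $m^{dt}/6$, with $t$ large. By Proposition 3, $G>e_t$ throughout at least $m^{dt}/6$ disjoint balls of radius $r_t$. Since $\gamma/m=m^{-s}$, this gives
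$$\epsilon\ge\tfrac16m^{dt}\cdot c_1r_t^{d'}\cdot e_t=c_2\,m^{-s't},\qquad s'\doteq s+\frac2q+d'\Big(1+\frac1q\Big)-d,$$
where $c_2>0$ does not depend on $t$.

Choosing the largest $t$ with $c_2m^{-s't}>\epsilon$ shows that the size exceeds $m^{dt}/6=\Omega(\epsilon^{-d/s'})$. As $K$ and $q$ grow, $d'\to d$ and $s'\to s$. It remains to fix them so that $d/s'>d/s-\eta$. $\square$
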